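\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\tra}[1]{{}^{\mathrm T}\!{#1}}
\newcommand{\C}{\mathbb C}
\newcommand{\U}{\mathbb U}
\newcommand{\Lag}{\mathcal L}
\newcommand{\Be}{\Box_\varepsilon}
\newcommand{\Bm}{\Box_{-\varepsilon}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bd}{\mathbf d}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Convergent Scale Derivatives for Quadratic Lagrangians.\\ Classification and Order Barrier}
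\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all the $(2N+1)$-term scale derivatives with complex coefficients for which the solutions of the discrete Euler-Lagrange equations under Dirichlet conditions tend to the classical solutions. The lagrangian is quadratic and may depend on time. Besides consistency, the criterion consists of a root condition and two equations, which express that the boundary layers preserve the boundary values. Convergence is uniform only for two-term operators. No operator has order higher than two, and the centered two-term differences are the only real operators of order higher than one. The theorem of Ryckelynck and Smoch on the harmonic oscillator is a particular case.
\end{abstract}

\section{Introduction}

An action $\int_a^b\Lag(\bx,\dot\bx)\,dt$ can be evaluated on a non-differentiable path once a combination of shifted values has been substituted for $\dot\bx$. Following Cresson \cite{Cre}, Ryckelynck and Smoch \cite{RS1} use for this purpose the scale derivatives
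\begin{equation}\label{box}
\Be\bx(t)=\frac1\varepsilon\sum_{\ell=-N}^N\gamma_\ell\,\chi(t+\ell\varepsilon)\,\bx(t+\ell\varepsilon),\qquad t\in[a,b],
\end{equation}
where $\gamma_\ell\in\C$ and $\chi$ is the characteristic function of $[a,b]$. They obtain the equations of motion $\nabla_\bx\Lag+\Bm\nabla_{\dot\bx}\Lag=0$, in which $\Bm$ is the operator with the reversed coefficients $\gamma_{-\ell}$. We keep their abbreviations D.E.L. for these equations and C.E.L. for the classical ones, and their notation $\Be^{[r,s]}$ for the case $(\gamma_{-1},\gamma_0,\gamma_1)=(-s,s-r,r)$.

For quadratic lagrangians, the \emph{equations} D.E.L. tend to C.E.L. exactly when $\Be$ is consistent, that is when $\sum\gamma_\ell=0$ and $\sum\ell\gamma_\ell=1$ \cite[Theorem 6.1]{RS1}. For generic stationary lagrangians, the classical \emph{phases} are then limits of discrete ones \cite[Theorem 4.2]{RS3}. For the \emph{solutions} of the Dirichlet problem, the best result known to us is \cite[Theorem 6.3]{RS2}. It concerns the operators $\Be^{[r,r]}$ with $r$ real, and real diagonalizable harmonic oscillators subject to two irrationality conditions. It states that uniform convergence holds if and only if $r=\pm\frac12$. The same paper ends by asking for a general pattern of convergence and non-convergence, and for the link between convergence of schemes and convergence of solutions.

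We answer both questions for the Dirichlet problem described in Section 2, for all $N$ and all complex $\gamma_\ell$. The lagrangian may be complex and time-dependent, and no arithmetic condition is needed. Consistency turns out to be far from sufficient. The truncation in (\ref{box}) creates boundary layers, and these multiply the Dirichlet data by two explicit numbers $\mu_a,\mu_b$. Our main theorem says that a consistent operator is convergent if and only if it satisfies a root condition and $\mu_a=\mu_b=1$, and that a single scalar lagrangian suffices to test this. We also find all the operators which give uniform convergence, and we prove an order barrier comparable to that of Dahlquist \cite{Dah} for multistep methods.

Several tools come from elsewhere. We use the classical theorem on finite sections of Toeplitz matrices \cite{Bax,BS}. Entrywise bounds for inverses of Toeplitz band matrices, related to our Lemma \ref{green}, are due to Amodio and Brugnano \cite{AB}. Slow amplitudes attached to parasitic roots are standard for multistep methods \cite{Hai}, as are discrete boundary layer profiles for hyperbolic schemes \cite{BC}.

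Section 2 sets up the discrete problem, and Section 3 translates it in terms of Toeplitz matrices. In Section 4 we compute the solutions up to $O(\varepsilon)$ under the root condition. Section 5 isolates two obstructions to convergence located at the endpoints. The main theorem, the uniform case and the order barrier are proved in Section 6. Section 7 contains examples.

\section{Preliminaries}

We consider lagrangians on $\C^d\times\C^d$ of the form
\[
\Lag(\bx,\by)=\tfrac12\tra\by P\by+\tfrac12\tra\bx Q\bx+\tra\bx J_1\by+\tra{J_2}\by+\tra{J_3}\bx+J_4 ,
\]
whose coefficients are complex $C^1$ functions of $t\in[a,b]$. The matrices $P,Q$ are symmetric, $J_1$ is skew-symmetric, and $P(t)$ is invertible for every $t$. With the momentum $\bv$ as a second unknown, C.E.L. becomes
\begin{equation}\label{cel}
\dot\bu=\mathbf f(t,\bu,\bv):=P^{-1}(\bv+J_1\bu-J_2),\qquad \dot\bv=J_1\mathbf f(t,\bu,\bv)+Q\bu+J_3 .
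\end{equation}
We call $\Lag$ \emph{non-resonant} if, for all $\bd_a,\bd_b\in\C^d$, C.E.L. has exactly one solution $\bz$ with $\bz(a)=\bd_a$ and $\bz(b)=\bd_b$. This property depends only on $P,Q,J_1$. The system D.E.L. reads
\begin{equation}\label{del}
\Bm(P\Be\bx-J_1\bx+J_2)+J_1\Be\bx+Q\bx+J_3=0 .
\end{equation}

We discard the multiples of a single shift, so that at least two of the $\gamma_\ell$ are nonzero. Let $g$ be the greatest common divisor of the differences between indices of nonzero coefficients. These indices are all congruent to $-j$ modulo $g$, for some $0\le j<g$. We put
\[
h=g\varepsilon,\qquad \tau=j/g,\qquad \nu=0\ \text{ if } j=0,\qquad \nu=1\ \text{ if } j\ne0 ,
\]
and we call $\Be$ \emph{staggered} when $\nu=1$. A generic operator has $g=1$ and $\nu=0$, whereas $\Be^{[r,r]}$ has $g=2$ and $\tau=\frac12$. \emph{For staggered operators, all lagrangians are assumed to satisfy $J_1=0$.} Remark \ref{gyro} shows that this restriction cannot be removed.

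With this convention, (\ref{del}) only links values of $\bx$ at points which differ by multiples of $h$. The two endpoints therefore interact only if $b-a=Kh$ with $K\in\mathbb N$, which we assume, and the Dirichlet data act only on the nodes $t_k=a+kh$. For $\Be^{[r,r]}$ these are the even number of steps and the even nodes used in \cite[Theorem 6.3]{RS2}. Writing $\bx_k=\bx(t_k)$, the \emph{discrete Dirichlet problem} is
\begin{equation}\label{dp}
\bx_0=\bd_a,\qquad \bx_K=\bd_b,\qquad \text{(\ref{del}) holds at }t_1,\dots,t_{K-1}.
\end{equation}
These equations express that the sampled action $\varepsilon\sum_{n=0}^{gK}\Lag(\bx,\Be\bx)(a+n\varepsilon)$ is critical with respect to $\bx_1,\dots,\bx_{K-1}$. Imposing (\ref{del}) at $a$ and $b$ as well would give more equations than unknowns. The slightly different normalization of \cite{RS2} is treated in Remark \ref{compare}.

All limits are taken as $K\to\infty$. An estimate holds \emph{locally uniformly} if, for every $\delta>0$, it holds uniformly over the nodes in $[a+\delta,b-\delta]$.

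The change of time $t\mapsto a+b-t$ turns (\ref{dp}) into a problem of the same kind for the operator $\Be^*$ with coefficients $-\gamma_{-\ell}$. We mark with a star the objects attached to $\Be^*$. A statement proved at $a$ for $\Be^*$ is a statement at $b$ for $\Be$.

\section{A Toeplitz framework for D.E.L.}

\subsection{D.E.L. as a banded linear system}

For a Laurent polynomial $f=\sum f_i\zeta^i$ we set $\tilde f(\zeta)=f(1/\zeta)$, $T_K(f)=(f_{m-k})_{0\le k,m\le K}$ and $T(f)=(f_{m-k})_{k,m\ge0}$. The \emph{symbol} of $\Be$ is the Laurent polynomial $\beta$ defined by
\[
\beta(\zeta^g)=g\,\zeta^j\sum_\ell\gamma_\ell\zeta^\ell .
\]
Consistency means $\beta(1)=0$ and $\beta'(1)=1$. The symbol of $\Be^*$ is $\beta^*=-\zeta^\nu\tilde\beta$.

Let $D=h^{-1}T_K(\beta)$ and $t_k'=t_k+\tau h$. The point $t'_k$ lies in $[a,b]$ exactly for $0\le k\le K-\nu$, and then $\Be\bx(t_k')=(D\bx)_k$. We put
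\begin{align*}
\bp_k&=P(t'_k)(D\bx)_k-J_1(t_k)\bx_k+J_2(t'_k),&&0\le k\le K-\nu,\\
\br_k&=J_1(t_k)(D\bx)_k+Q(t_k)\bx_k+J_3(t_k),&&0\le k\le K,
\end{align*}
and $\bp_K=0$ if $\nu=1$. The equations in (\ref{dp}) are
\begin{equation}\label{mat}
(\tra D\,\bp)_k+\br_k=0,\qquad 1\le k\le K-1 .
\end{equation}
Equivalently, every scalar sequence $\psi$ with $\psi_0=\psi_K=0$ satisfies
\begin{equation}\label{weak}
h\sum_{k=0}^K\big((D\psi)_k\,\bp_k+\psi_k\,\br_k\big)=0 .
\end{equation}

\subsection{Kernels on the half-line}

Let $\U$ be the unit circle. By sorting its zeros, we write any nonzero Laurent polynomial in a unique way as
\begin{equation}\label{fact}
f=\zeta^{\iota(f)}\,\tilde\varphi\,\sigma ,
\end{equation}
where $\varphi,\sigma$ are polynomials, $\varphi(0)=1$, $\varphi$ has no zero in $|\zeta|\le1$ and $\sigma$ has no zero in $|\zeta|<1$. The integer $\iota(f)$ is the winding number of $f$ along a circle of radius slightly less than $1$.

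We identify a sequence $(X_k)_{k\ge0}$ with the series $X(\zeta)=\sum X_k\zeta^k$. Thus $T(f)X$ is the part of $\tilde fX$ with nonnegative exponents, and the constant sequence is $\one=1/(1-\zeta)$. A sequence is \emph{decaying} if it is $O(\theta^k)$ for some $\theta<1$. We need the following version of the classical description of Toeplitz kernels.

\begin{lemma}\label{kernel}
Let $f$ be as in (\ref{fact}) and let $S\subset\U$ be a set of zeros of $f$. The solutions of $T(f)X=0$ which are sums of a decaying sequence and a combination of the sequences $(\rho^k)$, $\rho\in S$, are exactly the series
\[
X=\frac{A}{\varphi\prod_{\rho\in S}(1-\rho\zeta)},\qquad A\text{ a polynomial},\quad\deg A<\iota(f)+|S| .
\]
\end{lemma}

\begin{proof}
The equation says that $\tilde fX$ is a polynomial in $1/\zeta$ without constant term. In that case
\[
A:=X\varphi\prod_{\rho\in S}(1-\rho\zeta)=\zeta^{\iota(f)}\,\frac{\tilde fX}{\tilde\sigma}\prod_{\rho\in S}(1-\rho\zeta)
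\]
is rational. The first expression has no pole in $|\zeta|\le1$. The second has no pole in $|\zeta|>1$ and is $O(|\zeta|^{\iota(f)+|S|-1})$ at infinity. Conversely, for $X$ as in the statement, $\tilde fX$ is a Laurent polynomial which vanishes at infinity.
\end{proof}

From now on $\iota,\varphi,\sigma$ refer to $f=\beta$. Let $R$ be the set of zeros of $\beta$ on $\U$, and let $n_\beta$ be their number counted with multiplicity. Comparing the winding numbers on both sides of $\U$ gives
\begin{equation}\label{index}
\iota(\zeta\tilde\beta)=1-\iota-n_\beta,\qquad \iota+\iota^*=\nu-n_\beta .
\end{equation}

\subsection{Regular operators}

Suppose that $\iota=0$ and let $Y=1/\varphi$. For every sequence $X$ we have
\begin{equation}\label{split}
T(\beta)X=T(\sigma)(\varphi X),\qquad T(\tilde\beta)X=T(\varphi)(\sigma X).
\end{equation}
By Lemma \ref{kernel}, $T(\varphi)$ and $T(\sigma)$ are injective on decaying sequences, and the decaying solutions of $T(\zeta\beta)V=0$ are the multiples of $Y$. We define a decaying sequence $H$ by
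\[
H(\zeta)=\sum_{n\ge0}\Big(\sum_{i\ge0}Y_iY_{i+n}\Big)\zeta^n\ \text{ if }\nu=0,\qquad H(\zeta)=1\ \text{ if }\nu=1 .
\]
When $\nu=0$, this definition gives directly
\begin{equation}\label{H}
T(\varphi)H=Y,\qquad H+\tilde H=H_0+\frac1{\varphi\tilde\varphi}\ \text{ on }\U .
\end{equation}

\begin{definition}\label{regular}
The operator $\Be$ is \emph{regular} if
\begin{itemize}
\item $\iota=0$, $H_0\ne0$, and $1$ is a simple zero of $\beta$;
\item every $\rho\in R\setminus\{1\}$ is a simple zero of $\beta\tilde\beta$ and a zero of $H$.
\end{itemize}
Its \emph{profiles} $X^a,X^b$ and its \emph{multipliers} $\mu_a,\mu_b$ are then
\[
X^a=\frac1{(1-\zeta)\varphi},\quad X^b=\frac{\sigma(0)H}{H_0\,\sigma},\qquad
\mu_a=\frac1{\varphi(1)},\quad \mu_b=-\frac{\sigma(0)H(1)}{\sigma'(1)H_0}.
\]
\end{definition}

We have $X^a_0=X^b_0=1$, and the sequences $X^a_k-\mu_a$ and $X^b_k-\mu_b$ are decaying.

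\begin{remark}
If $\nu=0$ and the $\gamma_\ell$ are real, then $H_0\ge1$, and (\ref{H}) gives $\operatorname{Re}H>0$ on $\U$. Hence, for real operators as for staggered ones, regularity simply means that $\iota=0$, $R=\{1\}$ and $\beta'(1)\ne0$.
\end{remark}

\subsection{The inverse of the matrix $T_K(\beta)$}

We use the following theorem of Baxter and Gohberg--Feldman, see \cite{Bax} and \cite[Chapter 2]{BS}. \emph{If a Laurent polynomial $f$ has no zero on $\U$ and has winding number $0$ along $\U$, then $T_K(f)$ is invertible for large $K$ and the norms of the inverses are bounded.}

For a regular operator we put $W=1/\sigma$ and $c_\rho=-1/(\rho\beta'(\rho))$ for $\rho\in R$. Partial fractions give
\begin{equation}\label{W}
W_n=\sum_{\rho\in R}c_\rho\,\varphi(1/\rho)\,\rho^{-n}+O(\theta^n),\qquad n\ge0,
\end{equation}
and we set $W_n=Y_n=0$ for $n<0$. Here and below, $\theta\in\,]0,1[$ depends only on $\Be$. We increase it finitely many times in order to absorb polynomial factors. The canonical basis of $\C^{K+1}$ is $e_0,\dots,e_K$.

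\begin{lemma}\label{green}
Let $\Be$ be regular. For large $K$ the matrix $\Gamma=T_K(\beta)^{-1}$ exists and, uniformly in $k,m$ and $K$,
\begin{gather}
\Gamma_{km}=O(\min(1,\theta^{k-m})),\label{g1}\\
\Gamma_{km}=1_{\{k\le m\}}\sum_{\rho\in R}c_\rho\rho^{k-m}+O(\theta^k+\theta^{K-m}+\theta^{|k-m|}),\label{g2}\\
\Gamma_{0m}=W_m+O(\theta^{K-m}),\qquad \Gamma_{Km}=Y_{K-m}/\sigma(0)+O(\theta^K).\label{g3}
\end{gather}
Define $B\in\C^{K+1}$ by $B_m=\sigma(0)^2\Gamma_{Km}/H_0$ if $\nu=0$, and by $B=\sigma(0)e_K$ if $\nu=1$. Then
\begin{equation}\label{g4}
B_m=O(\theta^{K-m}),\qquad(\Gamma B)_k=X^b_{K-k}+O(h+\theta^k).
\end{equation}
\end{lemma}

\begin{proof}
For $\theta$ close to $1$, the quoted theorem applies to $\beta(\theta\zeta)$, whose Toeplitz matrix has entries $\theta^{m-k}\beta_{m-k}$. Hence $\Gamma$ exists and $\Gamma_{km}=O(\theta^{k-m})$.

The triangular matrices $L=T_K(\tilde\varphi)$ and $U=T_K(\sigma)$ have inverses $(Y_{k-m})$ and $(W_{m-k})$. Since $Y$ is summable and $W$ is bounded, $U^{-1}L^{-1}$ has bounded entries. The matrix $E=T_K(\beta)-LU$ consists of a block independent of $K$ in the upper left corner. The identity $\Gamma=U^{-1}L^{-1}-\Gamma EU^{-1}L^{-1}$ therefore yields
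\begin{equation}\label{g5}
\Gamma_{km}=(U^{-1}L^{-1})_{km}+O(\theta^k)=\sum_{i=0}^{K-m}Y_iW_{m-k+i}+O(\theta^k).
\end{equation}
This proves (\ref{g1}) and, with (\ref{W}), also (\ref{g2}). It gives (\ref{g3}) as well, because $\Gamma_{0m}=\Gamma_{K-m,K}$ for the inverse of any Toeplitz matrix.

The bound on $B$ follows from (\ref{g1}). For both values of $\nu$ we have $(L^{-1}B)_l=\sigma(0)H_{K-l}/H_0+O(\theta^K)$. Thus $(U^{-1}L^{-1}B)_k=X^b_{K-k}+O(K\theta^K)$, and (\ref{g5}) gives (\ref{g4}).
\end{proof}

\section{Solutions of D.E.L. for regular operators}

We measure the data by $\Delta=|\bd_a|+|\bd_b|+\|J_2\|_{C^1}+\|J_3\|_{C^1}$. In this section, the implied constants and the thresholds on $K$ depend only on $\Be$, $[a,b]$, $P$, $Q$ and $J_1$.

\begin{theorem}\label{limit}
Let $\Be$ be regular, let $\alpha=\beta'(1)$, and suppose that $\Lag(\bx,\alpha\dot\bx)$ is non-resonant. Let $\bu$ solve the C.E.L. of this lagrangian with $\bu(a)=\mu_a\bd_a$ and $\bu(b)=\mu_b\bd_b$. For large $K$, problem (\ref{dp}) has exactly one solution and, uniformly in $0\le k\le K$,
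\begin{equation}\label{expansion}
\bx_k=\bu(t_k)+(X^a_k-\mu_a)\bd_a+(X^b_{K-k}-\mu_b)\bd_b+O(h\Delta).
\end{equation}
\end{theorem}

\begin{proof}
Replacing $\Be$ by $\Be/\alpha$ and $\Lag(\bx,\by)$ by $\Lag(\bx,\alpha\by)$, we may assume that $\alpha=1$, so that $c_1=-1$. Let $\bx$ be any solution. By (\ref{mat}) there are $\lambda,\lambda'\in\C^d$ such that $\tra{T_K(\beta)}\,\bp+h\br=e_0\lambda+e_K\lambda'$, that is
\begin{equation}\label{p}
\bp_m=\Gamma_{0m}\lambda+\Gamma_{Km}\lambda'-h\sum_k\Gamma_{km}\br_k .
\end{equation}
Put $\Lambda=\max_k|\bx_k|+|\lambda|+\Delta$ and $\delta_m=h+\theta^m+\theta^{K-m}$, and note that $\sum_m\delta_m=O(1)$. We first obtain (\ref{expansion}) with remainder $O(h\Lambda)$, and then show that $\Lambda=O(\Delta)$. The coefficients of $\Lag$ are evaluated at the node indicated by the current index.

\smallskip\emph{Step 1: removing the singular part at $b$.}
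If $\nu=0$, define $\kappa\in\C^d$ by $h^{-1}B_mP(b)\kappa=\Gamma_{Km}\lambda'$ for all $m$, and put $\bq_m=\bp_m-\Gamma_{Km}\lambda'$. If $\nu=1$, define $\kappa$ by $h^{-1}B_K\kappa=(D\bx)_K$, and put $\bq=\bp$. Since $D\bx$ and $\lambda'$ are $O(\Lambda/h)$, we have $\kappa=O(\Lambda)$ in both cases. Let
\[
\bF=D\bx-h^{-1}B\kappa,\qquad \bG_k=J_1\bF_k+Q\bx_k+J_3 .
\]
We claim that
\begin{align}
\bF_m&=\mathbf f(t_m,\bx_m,\bq_m)+O(h|\bq_m|+\Lambda\delta_m),\label{F}\\
\bq_m&=W_m\lambda-h\sum_k\Gamma_{km}\bG_k+O(\Lambda\delta_m).\label{q}
\end{align}
For $\nu=0$, the error in (\ref{F}) comes from $h^{-1}B_m(P(t_m)-P(b))\kappa$. The error in (\ref{q}) comes from (\ref{g3}) and from $\sum_k\Gamma_{km}B_kJ_1\kappa$. By (\ref{g1}) and (\ref{g4}), all these terms are $O((K-m+1)\theta^{K-m}\Lambda)$. For $\nu=1$, (\ref{F}) follows from $t_m'-t_m=O(h)$ if $m<K$, and from $\bF_K=\bq_K=0$ if $m=K$. Moreover $\br=\bG=O(\Lambda)$, because $J_1=0$. Then (\ref{p}) at $m=K$ and (\ref{g3}) give $\lambda'=O(\Lambda)$, whence (\ref{q}).

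From (\ref{F}), (\ref{q}) and (\ref{g1}) we get
\[
|\bq_m|\le C\Lambda+Ch\sum_{k<m}|\bq_k|+Ch\max_k|\bq_k| .
\]
The discrete Gronwall lemma gives $\max|\bq_k|=O(\Lambda+h\max|\bq_k|)$. Hence $\bq$, $\bF$ and $\bG$ are $O(\Lambda)$ for large $K$.

\smallskip\emph{Step 2: averaging.}
Apply Lemma \ref{green} and (\ref{W}) to $\bx=h\Gamma\bF+\Gamma B\kappa$ and to (\ref{q}). We find
\begin{align}
\bx_k&=\sum_{\rho\in R}\rho^k\bu^\rho_k+(X^b_{K-k}-\mu_b)\kappa+O(\Lambda(h+\theta^k)),\label{xmodes}\\
\bq_k&=\sum_{\rho\in R}\rho^{-k}\bv^\rho_k+O(\Lambda\delta_k),\label{qmodes}
\end{align}
where
\begin{equation}\label{ampl}
\bu_k^\rho=1_{\{\rho=1\}}\mu_b\kappa+c_\rho h\sum_{m\ge k}\rho^{-m}\bF_m,\qquad
\bv_k^\rho=c_\rho\Big(\varphi(1/\rho)\lambda-h\sum_{m\le k}\rho^m\bG_m\Big).
\end{equation}
Call a sequence \emph{slow} if it is $O(\Lambda)$ and its increments are $O(h\Lambda)$. The sequences (\ref{ampl}) and the samples of $J_2,J_3$ are slow, and so are their products by $P^{-1}$, $J_1$ and $Q$. If $\mathbf s$ is slow and $\omega\in\U\setminus\{1\}$ is fixed, summation by parts gives $h\sum_{m\in I}\omega^m\mathbf s_m=O(h\Lambda)$ on every interval $I$ of indices.

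Insert (\ref{xmodes}) and (\ref{qmodes}) in (\ref{F}) and in $\bG$, and the results in (\ref{ampl}). If $\rho\ne1$, regularity gives $\rho\rho'\ne1$ for all $\rho'\in R$. Only one term of $\rho^{-m}\bF_m$ does not oscillate, so that
\[
\bu_k^\rho=c_\rho h\sum_{m\ge k}P^{-1}J_1\bu_m^\rho+O(h\Lambda).
\]
By Gronwall's lemma, $\bu^\rho=O(h\Lambda)$ for $\rho\ne1$. For $\rho=1$, with $\mathbf f_m=\mathbf f(t_m,\bu^1_m,\bv^1_m)$, the same substitution gives
\[
\bu_k^1=\bu_0^1+h\sum_{m<k}\mathbf f_m+O(h\Lambda),\quad
\bv_k^1=\bv_0^1+h\sum_{m<k}(J_1\mathbf f_m+Q\bu^1_m+J_3)+O(h\Lambda).
\]
Let $(\bar\bu,\bar\bv)$ solve (\ref{cel}) with initial value $(\bu_0^1,\bv_0^1)$. It is $O(\Lambda)$ in $C^2$, so its samples satisfy these two relations as well. Gronwall's lemma gives $\bu^1_k=\bar\bu(t_k)+O(h\Lambda)$.

At $k=K$, formulas (\ref{xmodes}) and (\ref{ampl}) give $\kappa=\bd_b+O(h\Lambda)$ and $\bar\bu(b)=\mu_b\bd_b+O(h\Lambda)$. Therefore
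\begin{equation}\label{right}
\bx_k=\bar\bu(t_k)+(X^b_{K-k}-\mu_b)\bd_b+O(\Lambda(h+\theta^k)).
\end{equation}

\smallskip\emph{Step 3: the layer at $a$.}
Let $\bw=L\bx$, with $L,U$ as in the proof of Lemma \ref{green}. The matrix $T_K(\beta)-UL$ consists of a fixed block in the lower right corner, so $(U\bw)_m=h\bF_m+O(\Lambda\theta^{K-m})$. We multiply by $U^{-1}=(W_{m-k})$ and use (\ref{W}) and (\ref{ampl}). For $k\le 2K/3$, this gives
\[
\bw_k=\sum_{\rho\in R}\rho^k\big(\varphi(1/\rho)\bu_k^\rho+\mathbf c^\rho\big)+O(h\Lambda)
=\varphi(1)\bar\bu(t_k)+\sum_{\rho\in R}\rho^k\mathbf c^\rho+O(h\Lambda),
\]
with vectors $\mathbf c^\rho$ independent of $k$. For $K/3\le k\le2K/3$, (\ref{right}) gives $\bw_k=\varphi(1)\bar\bu(t_k)+O(h\Lambda)$. Comparing at $|R|$ consecutive indices, we obtain a Vandermonde system which shows that $\mathbf c^\rho=O(h\Lambda)$. Since $X_k^a=Y_0+\dots+Y_k$, it follows that
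\[
\bx_k=\sum_{i\le k}Y_i\bw_{k-i}=X^a_k\,\varphi(1)\,\bar\bu(t_k)+O(h\Lambda),\qquad k\le2K/3 .
\]
At $k=0$ this reads $\bar\bu(a)=\mu_a\bd_a+O(h\Lambda)$. As $X^a_k-\mu_a$ is decaying, we deduce
\begin{equation}\label{left}
\bx_k=\bar\bu(t_k)+(X^a_k-\mu_a)\bd_a+O(h\Lambda),\qquad k\le 2K/3 .
\end{equation}

\smallskip\emph{Step 4: closing the estimate.}
The function $\bar\bu-\bu$ solves the homogeneous C.E.L. with boundary values $O(h\Lambda)$. By non-resonance it is $O(h\Lambda)$ in $C^1$, while $\bu$ is $O(\Delta)$ in $C^1$. So (\ref{right}) and (\ref{left}) give (\ref{expansion}) with remainder $O(h\Lambda)$. Moreover $\varphi(1)\lambda=-\bar\bv(a)+O(h\Lambda)=O(\Delta+h\Lambda)$ by (\ref{ampl}). Hence $\Lambda=O(\Delta+h\Lambda)$, and $\Lambda=O(\Delta)$ for large $K$. This proves (\ref{expansion}) for every solution. When $\Delta=0$ it shows that $\bx=0$. The square linear system (\ref{dp}) is therefore uniquely solvable.
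\end{proof}

\section{Obstructions to convergence at the endpoints}

In this section $d=1$ and $\Be$ is consistent, but not necessarily regular. A \emph{cut-off} is a smooth function $\eta$ equal to $1$ near $a$ and to $0$ near $b$. The \emph{free lagrangian} is $\frac12\dot x^2$.

The first obstruction is that too large a kernel of $T(\beta)$ would force a Neumann condition on the limit.

\begin{lemma}\label{neumann}
Suppose that, for the free lagrangian, some solutions of (\ref{dp}) tend locally uniformly to $z(t)=t$. Then $\iota\le0$. If $\iota=0$, every $\rho\in R\setminus\{1\}$ is a simple zero of $\beta\tilde\beta$.
\end{lemma}

\begin{proof}
Suppose the contrary. We apply Lemma \ref{kernel} with $A$ a multiple of $\zeta$, taking $S=\{1\}$ if $\iota\ge1$ and $S=\{1,\rho\}$ if $\iota=0$. We obtain $X$ such that $T(\beta)X=0$, $X_0=0$ and $X_k-1-C\rho^k$ is decaying. Here either $C=0$, or $\rho\in\U\setminus\{1\}$ is a multiple zero of $\beta\tilde\beta$.

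Let $\psi_k=\eta(t_k)X_k$, where $\eta$ is a cut-off. Then $\psi_0=\psi_K=0$, and $D\psi$ and $\tra D D\psi$ vanish outside a fixed compact subinterval of $]a,b[$. On this subinterval $\tra DD$ has the symbol $h^{-2}\beta\tilde\beta$, and Taylor's formula gives
\[
(\tra DD\psi)_k=-(1+C'\rho^k)\,\ddot\eta(t_k)+O(h),
\]
with $C'=0$ if $C=0$. By (\ref{weak}), $h\sum_kx_k(\tra DD\psi)_k=0$. The oscillating part of this sum tends to $0$. In the limit we get $0=-\int_a^bt\,\ddot\eta\,dt=-1$, which is absurd.
\end{proof}

The second obstruction is that accuracy inside the interval requires an exact profile on the half-line.

\begin{lemma}\label{match}
Let $(n,c)$ be one of the pairs $(0,0)$, $(1,0)$, $(1,1)$, $(2,1)$, and let $z=(t-a)^n$. Suppose that (\ref{dp}), for the lagrangian $\frac12(\dot x-c\dot z)^2$ and the data $z(a),z(b)$, has solutions such that $x_k=z(t_k)+o(h^n)$ locally uniformly. Then there is a sequence $X$ such that $X_0=z(a)$, $X_k-k^n$ is decaying, and
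\begin{equation}\label{half}
T(\zeta\tilde\beta)V=0,\qquad\text{where } V_k=(T(\beta)X)_k-c\,n(k+\tau)^{n-1}.
\end{equation}
The last term is understood to be $0$ when $c=0$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the affine space of all sequences $X$ satisfying (\ref{half}), that is $(T(\tilde\beta)V)_k=0$ for $k\ge1$. For $X_k=k^n$ the sequence $V$ is eventually constant. Hence, for large $k$, (\ref{half}) is the homogeneous recurrence with symbol $\beta\tilde\beta$ for $X_k-k^n$. There is thus a fixed $k_0$ such that every $X\in\mathcal S$ satisfies
\[
X_k-k^n=\sum_\omega A_\omega(k)\,\omega^k,\qquad k\ge k_0 .
\]
Here $\omega$ runs over the zeros of $\beta\tilde\beta$, and the $A_\omega$ are polynomials of bounded degree. Each term of the sum is obtained from $X_k-k^n$ by applying a fixed polynomial in the shift.

Except for a bounded number of indices near $K$, the equations (\ref{mat}) for $x/h^n$ are those of (\ref{half}). Continuing $x/h^n$ by the recurrence, we get $X^K\in\mathcal S$ which agrees with it for $k\le3K/4$. We have $X^K_0=z(a)$, and $X^K_k-k^n\to0$ uniformly for $K/4\le k\le3K/4$. If $|\omega|\ge1$, it follows that $A^K_\omega(k)\to0$ uniformly for $K/3\le k\le2K/3$. Lagrange interpolation at points of this range, with spacing proportional to $K$, shows that the coefficients of $A_\omega^K$ tend to $0$.

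The affine map $X\mapsto(X_0,(A_\omega)_{|\omega|\ge1})$ sends $\mathcal S$ into a finite-dimensional space, so its range is closed. This range therefore contains $(z(a),0)$.
\end{proof}

\section{Convergence of solutions and order of accuracy}

We say that $\Be$ is \emph{convergent} if, for every $d$, every non-resonant lagrangian and all $\bd_a,\bd_b$, problem (\ref{dp}) has a unique solution for large $K$ and $\bx_k-\bz(t_k)\to0$ locally uniformly. We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\Be$ be an operator (\ref{box}), with any $N$ and any complex coefficients. The following properties are equivalent.
\begin{enumerate}
\item[(a)] $\Be$ is convergent.
\item[(b)] For the scalar lagrangian $\Lag_0=\frac12\dot x^2+t\dot x+x$ and all Dirichlet data, (\ref{dp}) has solutions which tend locally uniformly to the solution of C.E.L.
\item[(c)] One of the operators $\Be,\Be^*$ is regular and satisfies $\beta'(1)=\mu_a=\mu_b=1$.
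\end{enumerate}
When they hold, there is $\theta<1$ such that, for every non-resonant lagrangian,
\[
\bx_k-\bz(t_k)=O\big((\varepsilon+\theta^k+\theta^{K-k})\Delta\big),\qquad 0\le k\le K .
\]
\end{theorem}

\begin{proof}
Theorem \ref{limit} and time reversal show that (c) implies (a) and the estimate. The C.E.L. of $\Lag_0$ is $\ddot z=0$, so $\Lag_0$ is non-resonant and (a) implies (b).

Assume (b). We first prove consistency. Take $z=1$ and $\psi_k=\eta(t_k)$, with $\eta$ smooth and compactly supported in $]a,b[$. Then (\ref{weak}) reads
\[
h\sum_kx_k(\tra DD\psi)_k+h\sum_kt_k'(D\psi)_k+h\sum_k\psi_k=0 .
\]
Multiplying by $h^2$ and passing to the limit gives $\beta(1)^2\int\eta=0$, so $\beta(1)=0$. We may then pass to the limit in the identity itself, which gives $(1-\beta'(1))\int\eta=0$. Thus $\Be$ is consistent, and $n_\beta\ge1$.

By subtracting the solutions with zero data, we see that (b) also holds for the free lagrangian. This lagrangian is invariant under time reversal, so Section 5 applies both to $\Be$ and to $\Be^*$. Lemma \ref{match} with $n=0$ provides $X$ such that $X_0=1$ and $X-\one$ is decaying. The sequence $V=T(\beta)X$ is decaying and $T(\zeta\tilde\beta)V=0$. There are two cases.
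\begin{itemize}
\item If $V\ne0$, Lemma \ref{kernel} gives $\iota(\zeta\tilde\beta)\ge1$, that is $\iota\le-n_\beta$ by (\ref{index}).
\item If $V=0$, Lemma \ref{kernel} with $S=\{1\}$ gives $\iota\ge0$, so $\iota=0$ by Lemma \ref{neumann}. Then $X=1/((1-\zeta)\varphi)$, and $X_k\to1$ means that $\varphi(1)=1$.
\end{itemize}
The same alternative holds for $\Be^*$, with sequences $X^*,V^*$. Since $\iota+\iota^*=\nu-n_\beta>-2n_\beta$, the first case cannot occur for both operators. After reversing time if necessary, we have $\iota=0$ and $\varphi(1)=1$.

If $\nu=1$, then $\iota^*=1-n_\beta>-n_\beta$. Hence $\iota^*=0$, $\varphi^*(1)=1$ and $n_\beta=1$, so $\Be$ is regular. Comparing the factorizations of $\beta$ and $\beta^*$ gives $\sigma=\sigma(0)(1-\zeta)\varphi^*$. Thus $\mu_b=1/\varphi^*(1)=1$, and (c) holds. We note for later use that $\beta'(1)=1$ now gives
\begin{equation}\label{stag}
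\beta=(\zeta-1)\,\tilde\varphi\,\varphi^*,\qquad \varphi(1)=\varphi^*(1)=1 .
\end{equation}

If $\nu=0$, the decaying sequence $V^*=-T(\tilde\beta)X^*$ solves $T(\zeta\beta)V^*=0$, so it is a multiple of $Y$. The sequence $\sigma X^*$ is decaying because $\sigma(1)=0$. By (\ref{split}), (\ref{H}) and the injectivity of $T(\varphi)$, we get $\sigma X^*=CH$ for some constant $C$. At $\zeta=0$ this gives $CH_0=\sigma(0)\ne0$. Since $X^*$ has no pole on $\U\setminus\{1\}$, the function $H$ vanishes on $R\setminus\{1\}$. Together with Lemma \ref{neumann}, this proves that $\Be$ is regular. Finally $X^b=X^*$, so $\mu_b=1$.
\end{proof}

We turn to uniform convergence, which is the mode considered in \cite[Theorem 6.3]{RS2}. Here any one lagrangian suffices to determine the shape of the operator.

\begin{theorem}\label{uniform}
Let $\Be$ be an operator (\ref{box}), and fix a non-resonant lagrangian $\Lag$. Consider the following property.
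\begin{enumerate}
\item[(U)] For all $\bd_a,\bd_b$, (\ref{dp}) has solutions with $\max_{0\le k\le K}|\bx_k-\bz(t_k)|\to0$.
\end{enumerate}
If (U) holds, there are $\alpha\ne0$ and integers $n_1,n_2\ge0$, not both zero, such that
\begin{equation}\label{two}
\sum_\ell\gamma_\ell\zeta^\ell=\alpha\,\frac{\zeta^{n_2}-\zeta^{-n_1}}{n_1+n_2}.
\end{equation}
Conversely, (\ref{two}) with $\alpha=1$ implies (U), with uniqueness for large $K$ and with error $O(\varepsilon\Delta)$. If $P$ and $Q\ne0$ are constant and $J_1=J_2=J_3=0$, then (U) is equivalent to (\ref{two}) with $\alpha=\pm1$.
\end{theorem}

\begin{proof}
Assume (U) and take $\bd_a\ne0$. We fix $k\ge1$, multiply (\ref{mat}) by $h^2$ and let $K\to\infty$. Since $\bx_m\to\bd_a$ for each fixed $m$ and $P(a)$ is invertible, we obtain
\[
(T(\tilde\beta)T(\beta)\one)_k=0,\qquad k\ge1 .
\]
(A related computation of $\Bm\Be1$ appears in \cite[Proposition 5.1]{RS4}.) Large values of $k$ give $\beta(1)=0$.

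Let $-p<q$ be the extreme exponents of $\beta$. If $p\ge1$, the last nonzero entry of $T(\beta)\one$ is $-\beta_{-p}$, at index $p-1$. The entry of index $p+q-1$ of $T(\tilde\beta)T(\beta)\one$ is then $-\beta_{-p}\beta_q\ne0$, so $p+q=1$. If $q\ge\nu+1$, the same argument applies to $\beta^*$. In the remaining case $p+q\le\nu\le1$. Thus $\beta=\alpha\zeta^\iota(\zeta-1)$ in all cases.

Suppose that $\iota\ge1$. In (\ref{weak}) take $\psi_0=0$ and $\psi_k=\eta(t_k)$ for $k\ge1$, with $\eta$ a cut-off. The sequence $D\psi$ does not involve $\psi_0$, so $(D\psi)_k=\alpha\dot\eta(t_k)+O(h)$. The coefficients of $D\bx$ in (\ref{weak}) have uniformly bounded variation and vanish near $b$. Summation by parts and (U) then allow us to pass to the limit:
\[
\int_a^b\big(\alpha\dot\eta\,(\alpha P\dot\bz-J_1\bz+J_2)+\eta\,(\alpha J_1\dot\bz+Q\bz+J_3)\big)\,dt=0 .
\]
Taking monotone cut-offs whose supports shrink to $a$, we find that $\alpha P\dot\bz-J_1\bz+J_2$ vanishes at $a$ for every solution $\bz$ of C.E.L. This is impossible, since $\bz(a)$ and $\dot\bz(a)$ are arbitrary. Hence $\iota\le0$, and likewise $\iota^*=\nu-1-\iota\le0$. So either $\iota=0$, or $\iota=-1$ and $\nu=0$. This is (\ref{two}), with $(n_1,n_2)=(j,g-j)$ or $(g,0)$ respectively.

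Conversely, (\ref{two}) with $\alpha=1$ gives $\beta=\zeta-1$, up to time reversal. Then $\varphi=H=1$ and $X^a=X^b=\one$, and Theorem \ref{limit} gives the result.

In the last case of the statement, the equations for (\ref{two}) are
\begin{equation}\label{osc}
\alpha^2P(\bx_{k+1}-2\bx_k+\bx_{k-1})=h^2Q\bx_k .
\end{equation}
They do not depend on the sign of $\alpha$. If (U) holds, their limit in the sense of distributions is $\alpha^2P\ddot\bz=Q\bz$. Since also $P\ddot\bz=Q\bz$, and $Q\bz\not\equiv0$ for some data, we get $\alpha^2=1$.
\end{proof}

\begin{remark}\label{compare}
The operator $\Be^{[r,r]}$ is (\ref{two}) with $n_1=n_2=1$ and $\alpha=2r$. The function $\by_\varepsilon$ of \cite[Theorem 6.3]{RS2} solves (\ref{osc}) at the nodes, but it is normalized by prescribing its values at $t_1$ and $t_{K-1}$, which are $\bd_a+O(h^2)$ and $\bd_b+O(h^2)$. The necessity of $\alpha^2=1$ used only (\ref{osc}), so it applies to $\by_\varepsilon$. If $\alpha^2=1$, Theorem \ref{uniform} shows that the map $(\bx_0,\bx_K)\mapsto(\bx_1,\bx_{K-1})$ on solutions of (\ref{osc}) is $I+O(h)$. Hence $\by_\varepsilon=\bz+O(\varepsilon)$ at the nodes. This extends to $[a,b]$, because $\by_\varepsilon$ solves a system $\ddot\by=C_\varepsilon\by$ with $C_\varepsilon$ constant and bounded. We thus recover that theorem, with a rate. At the nodes, its assumptions of reality, diagonalizability and irrationality can be replaced by the well-posedness of C.E.L.
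\end{remark}

\begin{remark}\label{gyro}
No staggered operator can handle all gyroscopic terms. Take $d=3$, $\Lag=\dot x_1\dot x_3+\frac12\dot x_2^2+x_1\dot x_2-x_2\dot x_1$, $\bd_a=0$ and $\bd_b=(1,0,0)$, where subscripts now denote components. The C.E.L. is triangular and non-resonant, and $\ddot z_2=-2\dot z_1\ne0$. Suppose that D.E.L., imposed at all the interior points $a+n\varepsilon$, has a unique solution with these data. This system is triangular too, so its diagonal block, the Dirichlet matrix of $\Bm\Be$, is invertible. That matrix preserves each class of $n$ modulo $g$, and we have
\[
\Bm\Be x_1=0,\qquad \Bm\Be x_2=(\Be-\Bm)x_1 .
\]
Hence $x_1$ is supported in the class $0$, and $x_2$ in the classes $\pm j\not\equiv0$. Thus $x_2$ vanishes at every $t_k$ and cannot tend to $z_2$.
\end{remark}

One might expect longer operators to be more accurate. The last theorem shows how little can be gained. We say that $\Be$ \emph{has error} $o(\varepsilon^n)$ if it is convergent and $\bx_k-\bz(t_k)=o(\varepsilon^n)$ locally uniformly, for all data and all non-resonant lagrangians with $C^\infty$ coefficients.

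\begin{theorem}\label{barrier}
No operator (\ref{box}) has error $o(\varepsilon^2)$. An operator with error $o(\varepsilon)$ is staggered, with $\tau=\frac12$. A real operator has error $o(\varepsilon)$ if and only if it is given by (\ref{two}) with $\alpha=1$ and $n_1=n_2$. Its error is then $O(\varepsilon^2)$, uniformly in $k$.
\end{theorem}

\begin{proof}
Let $\Be$ have error $o(\varepsilon^n)$, with $n\in\{1,2\}$. Then so does $\Be^*$. By Theorem \ref{main} we may assume that $\Be$ is regular, with $\varphi(1)=\sigma'(1)=1$.

\smallskip\emph{The interior condition.} We claim that
\begin{equation}\label{bulk}
e^{-\tau\xi}\beta(e^\xi)=\xi+O(\xi^{n+2}).
\end{equation}
Otherwise the left side is $\xi+C\xi^{l+1}+\cdots$, with $C\ne0$ and $1\le l\le n$. Take $z=t^{l+2}$ and the lagrangian $\frac12(\dot x-\dot z)^2$. Away from the endpoints,
\[
(Dz)_k-\dot z(t'_k)=Ch^lz^{(l+1)}(t_k')+O(h^{l+1}).
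\]
We use (\ref{weak}) with the samples $\psi$ of a smooth function $\eta$ compactly supported in $]a,b[$. As $\tra DD\psi$ is bounded, the contribution of $x-z$ is $o(h^n)$. Dividing by $h^l$ gives $C\int\dot\eta\,z^{(l+1)}=0$, which is false when $\int\eta\ne0$.

\smallskip\emph{The condition at $a$.} For $1\le l\le n$, apply Lemma \ref{match} to the pair $(l,1)$. By (\ref{bulk}) the sequence $V$ is decaying. Since $\iota(\zeta\tilde\beta)\le0$, Lemma \ref{kernel} gives $V=0$. So $T(\sigma)(\varphi X)$ is a polynomial sequence. Now
\[
(\varphi X)_k=\sum_i\varphi_i(k-i)^l+E_k,
\]
with $E$ decaying. The operator $T(\sigma)$ preserves both polynomial sequences and decaying sequences. Hence $T(\sigma)E=0$, and $E=0$. At $k=0$ we obtain $\sum_i\varphi_i\,i^l=0$. Therefore
\begin{equation}\label{flat}
\varphi(e^\xi)=1+O(\xi^{n+1}).
\end{equation}

\smallskip\emph{The case $\nu=0$ is impossible.} In this case (\ref{bulk}) and (\ref{flat}) give $\sigma(e^\xi)=\xi+O(\xi^3)$, so $\sigma''(1)=-1$. Apply Lemma \ref{match} to $\Be^*$ and the pair $(1,1)$. We get $X$ with $X_0=0$ and $X_k-k$ decaying, such that the decaying sequence $T(\tilde\beta)X+\one$ lies in the kernel of $T(\zeta\beta)$. This sequence is thus a multiple of $Y$. It is equal to $T(\varphi)(\sigma X+\one)$, and $\sigma X+\one$ is decaying. By (\ref{H}), $\sigma X+\one$ is a multiple of $H$, and evaluation at $0$ gives
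\[
\sigma(\zeta)X(\zeta)+\frac1{1-\zeta}=\frac{H(\zeta)}{H_0}.
\]
Near $1$ we have $X(\zeta)=\zeta/(1-\zeta)^2+O(1)$, so the left side tends to $1+\frac12\sigma''(1)=\frac12$. Thus $2H(1)=H_0$. But (\ref{H}) gives $2H(1)=H_0+1$, a contradiction.

\smallskip\emph{The case $\nu=1$.} Now (\ref{stag}) holds, $\Be^*$ is regular as well, and (\ref{flat}) also holds for $\varphi^*$. Hence (\ref{bulk}) becomes $e^{-\tau\xi}(e^\xi-1)=\xi+O(\xi^{n+2})$. This forces $\tau=\frac12$. It also forces $n=1$, since $2\sinh(\xi/2)=\xi+\xi^3/24+\cdots$. The first two assertions are proved.

\smallskip\emph{Real operators.} Apply Lemma \ref{match} to the pair $(1,0)$. Then $V=T(\beta)X$ satisfies $T(\beta^*)V=0$, and $V-\one$ is decaying. Lemma \ref{kernel} and (\ref{stag}) give
\[
V=\frac1{(1-\zeta)\varphi^*}=-\frac1\sigma,\qquad\text{so that}\quad\sum_k(V_k-1)=(\varphi^*)'(1)=0 .
\]
By (\ref{flat}) we have $(\varphi X)_k=k+E_k$, with $E$ decaying and $E_0=0$. By (\ref{split}), $T(\sigma)E=V-\one$. Consequently
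\[
\sum_kV_k(V_k-1)=\sum_m(\sigma V)_mE_m=-E_0=0 .
\]
Subtracting the two sums gives $\sum_k(V_k-1)^2=0$. If the $\gamma_\ell$ are real, so is $V$. Then $V=\one$ and $\varphi^*=1$. By symmetry $\varphi=1$. So $\beta=\zeta-1$ and $\tau=\frac12$, which is (\ref{two}) with $\alpha=1$ and $n_1=n_2$.

Conversely, let $\beta=\zeta-1$ and $\tau=\frac12$, and recall that $J_1=0$. All the differences in (\ref{mat}) are then centered. By Taylor's formula, the samples of $\bz$ leave a residual $h^2\mathbf g_h(t_k)$, with $\mathbf g_h$ bounded in $C^1$. The error solves (\ref{dp}) with zero boundary data, $J_2=0$ and $J_3=h^2\mathbf g_h$. By Theorem \ref{limit} it is $O(h^2)$.
\end{proof}

\section{Examples}

\subsection{Three-term operators}

The consistent operators with $N=1$ are the $\Be^{[r,s]}$ with $r+s=1$. If $r\ne s$, then $g=1$ and $\beta=(\zeta-1)(r+s/\zeta)$.

If $|r|>|s|$, we have $\varphi=1+s\zeta/r$, $\sigma=r(\zeta-1)$ and $H=H_0/\varphi$, with $H_0=r^2/(r^2-s^2)$. The operator is regular and $\mu_a=\mu_b=r$. By Theorem \ref{limit}, the discrete solutions tend locally uniformly to the solution of C.E.L. with the boundary values $r\bd_a$ and $r\bd_b$. If $|s|>|r|$, time reversal gives the same result with $s$ in place of $r$.

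If $|r|=|s|$ and $r\ne s$, then $\iota=\iota^*=-1$ and the operator is not convergent. This applies to Cresson's operator $\Be^{[\frac{1-i}2,\frac{1+i}2]}$, whose phases are studied in \cite[Section 5.3]{RS2}.

Thus exactly three operators with $N=1$ are convergent, namely $\Be^{[1,0]}$, $\Be^{[0,1]}$ and $\Be^{[\frac12,\frac12]}$.

\subsection{Longer operators}

Let $\Be$ be consistent, with $\gamma_{-\ell}=-\gamma_\ell$ and $\nu=0$. Then $\beta^*=\beta$, and (\ref{index}) gives $2\iota=2\iota^*=-n_\beta<0$. In particular, none of the usual centered differences of order $4,6,8,\dots$ is convergent.

There are nevertheless infinitely many real convergent operators with $N=2$. For $-1<c<\frac12$, the polynomial $\varphi=1+c\zeta-c\zeta^2$ has no zero in $|\zeta|\le1$, and $\varphi(1)=1$. By (\ref{H}) we have $H_n+cH_{n-1}-cH_{|n-2|}=0$ for $n\ge1$, which gives
\[
H=H_0\,\frac{1-c-c^2\zeta}{(1-c)\,\varphi}.
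\]
Consider the operator with $g=1$ and
\[
\beta=(\zeta-1)\Big(1+\frac c\zeta-\frac c{\zeta^2}\Big)\frac{1-c-c^2\zeta}{1-c-c^2}.
\]
It is consistent, and it is regular because $1-c>c^2$. Both profiles are equal to $1/((1-\zeta)\varphi)$, so $\mu_a=\mu_b=1$. For instance, $c=-\frac12$ gives
\[
(\gamma_{-2},\dots,\gamma_2)=\tfrac1{10}(-6,\,13,\,-20,\,15,\,-2),\qquad X^a=X^b=\big(1,\tfrac32,\tfrac54,\tfrac78,\dots\big).
\]
For every non-resonant lagrangian, including those with $J_1\ne0$, the error of this operator is $O(\varepsilon)$ locally uniformly. Yet $\bx_1$ tends to $\frac32\bd_a$, so the convergence is not uniform.

\medskip

Two problems are left open. The first is to list the operators with non-real coefficients and $\tau=\frac12$ which reach order two, since the identity $\sum(V_k-1)^2=0$ no longer forces $V=\one$. The second is to describe the limit points of the discrete solutions when neither $\Be$ nor $\Be^*$ is regular.

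\begin{thebibliography}{99}

\bibitem{AB} P. Amodio and L. Brugnano, \emph{The conditioning of Toeplitz band matrices}, Math. Comput. Modelling, 23 (1996), no.~10, pp.~29--42.

\bibitem{Bax} G. Baxter, \emph{A norm inequality for a ``finite-section'' Wiener-Hopf equation}, Illinois J. Math., 7 (1963), pp.~97--103.

\bibitem{BS} A. B\"ottcher and B. Silbermann, \emph{Introduction to Large Truncated Toeplitz Matrices}, Springer, New York, 1999.

\bibitem{BC} B. Boutin and J.-F. Coulombel, \emph{Stability of finite difference schemes for hyperbolic initial boundary value problems: numerical boundary layers}, arXiv:1502.02634.

\bibitem{Cre} J. Cresson, \emph{Non-differentiable variational principles}, J. Math. Anal. Appl., 307 (2005), pp.~48--64.

\bibitem{Dah} G. Dahlquist, \emph{Convergence and stability in the numerical integration of ordinary differential equations}, Math. Scand., 4 (1956), pp.~33--53.

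\bibitem{Hai} E. Hairer, \emph{Backward error analysis for multistep methods}, Numer. Math., 84 (1999), pp.~199--232.

\bibitem{RS1} P. Ryckelynck and L. Smoch, \emph{Discrete calculus of variations for quadratic lagrangians}, Commun. Math. Anal., 15 (2013), pp.~44--60. Statement numbers refer to arXiv:1106.5349.

\bibitem{RS2} P. Ryckelynck and L. Smoch, \emph{Discrete calculus of variations for quadratic lagrangians. Convergence issues}, arXiv:1106.5350.

\bibitem{RS3} P. Ryckelynck and L. Smoch, \emph{Quadratic choreographies}, arXiv:1106.5351.

\bibitem{RS4} P. Ryckelynck and L. Smoch, \emph{Discrete calculus of variation for homographic configurations in celestial mechanics}, arXiv:1407.3959.

\end{thebibliography}

\end{document}
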